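# Limit laws for cross-validated kernel estimators when cells outnumber observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel smoothing of categorical variables is recommended for tables with many empty cells, but the normal limit of the cross-validated estimator was proved for a fixed table. We show that this limit does not extend to sparse tables. Consider binary variables with a common smoothing parameter and at most $n^{3.6}$ cells. The distribution may be arbitrary, provided that some low-order margin stays away from uniformity and no cell probability approaches one. Standardize the cross-validated estimator and the frequency estimator by their exact means and standard deviations. At a new observation the two statistics differ by $o_p(1)$, so one is asymptotically normal exactly when the other is.

We then find the laws that replace the normal. Suppose that mixed data have a bounded, mildly regular density relative to fair coin tosses and Lebesgue measure, with at least $n^{1+\epsilon}$ cells and $n^{o(1)}$ variables. With a common smoothing parameter the stochastic error is asymptotically stable or semistable, with index in $(1,\sqrt2]$. The index is $\sqrt2$ when the number of variables grows faster than $\log n$. With one parameter per variable, regularly decaying effects and fewer than $n^{3.6-\epsilon}$ cells, the estimator is consistent and its limit is again stable. In the stable cases we give asymptotically exact intervals for the smoothed density at a new observation.

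## 1. Introduction and background

The frequency estimator of a joint distribution is of little use when most cells are empty. Aitchison and Aitken [1] proposed a kernel that borrows observations from neighboring cells, and Hall [10] studied the choice of its smoothing parameter. Li and Racine [15] combined this kernel with one for continuous variables, selected the smoothing parameters by least-squares cross-validation, and obtained a normal limit. Hall et al. [11] and Ouyang et al. [19] allowed for irrelevant and for uniformly distributed variables.

A principal motivation in [15] is the table with more cells than observations. The distribution theory, however, keeps the table fixed, so that every cell eventually fills up. This leaves open whether the normal approximation holds in the situation for which the method was designed.

Grund and Hall [9] studied squared error and cross-validation for a growing number of binary variables, and McDonald [18] obtained minimax rates for continuous data of growing dimension. These results concern risk. Closest to our question is the work of Biroli and Mézard [4]. They related kernel estimators for high-dimensional continuous data to the random energy model and found stable fluctuations below a critical bandwidth. For Gaussian data they also found that the Kullback–Leibler optimal bandwidth lies in a non-normal phase. The underlying transition for sums of random exponentials and products was established in [3,5,7], and in [14] for the lattice case. These papers use nonrandom parameters and rely on a specified large-deviation structure for the weights.

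We make two contributions. The first needs no such structure. For binary data and a common smoothing parameter, we prove an inequality for the kernel weights that holds for every distribution. Under the weak conditions of Assumption (A) below, it implies that the standardized cross-validated estimator is normal only where the frequency estimator is normal. The variables may be strongly dependent and the cell probabilities very unequal.

The second contribution is the limit law itself, for mixed data with a bounded density satisfying Assumptions (B1) and (B2). Cross-validation drives the estimator into the non-normal phase and determines the stable index. The mechanism is easiest to see with $k\gg\log n$ variables. The weights are then roughly lognormal, with log-variance $v$ say. Cross-validation reduces the smoothing until $v\sim\log n$, whereas a normal limit needs $v\le\frac12\log n$ to first order. The resulting index is $(2\log n/v)^{1/2}\to\sqrt2$. To our knowledge, neither result was previously known.

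Section 2 treats categorical data and Section 3 treats mixed data. Section 4 applies the results to confidence intervals, and Section 5 lists open questions. The proofs are in two appendices.

## 2. The normal approximation with categorical data

Let $X\in\{-1,1\}^k$ have probability function $p$. Both $k$ and $p$ may change with $n$. For $\lambda\in[0,1/2]$ put $\rho=1-2\lambda$, and let $d(x,x')$ count the coordinates in which $x$ and $x'$ differ. The estimator is

$$
\hat p_\lambda(x)=\frac{1}{2^kn}\sum_{i=1}^nL(x,X_i),\qquad
L(x,x')=\prod_{t=1}^k(1+\rho x_tx'_t)=2^k(1-\lambda)^{k-d(x,x')}\lambda^{d(x,x')}. \tag{2.1}
$$

The choice $\lambda=0$ gives the frequency estimator. Let $\hat\lambda$ minimize

$$
\sum_x\hat p_\lambda(x)^2-\frac2n\sum_{i=1}^n\hat p_{\lambda,-i}(X_i), \tag{2.2}
$$

where $\hat p_{\lambda,-i}$ omits the $i$th observation. For nonrandom $x$ and $\lambda$ define

$$
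T_n(x,\lambda)=\frac{\hat p_\lambda(x)-E\hat p_\lambda(x)}{\{\operatorname{Var}\hat p_\lambda(x)\}^{1/2}},
$$

with $0/0=0$. Centering at the mean removes smoothing bias from the question. We evaluate $T_n$ at $\hat\lambda$ and at a new observation $X_0$, so our statements apply to all cells outside a set of vanishing probability.

For $A\subset\{1,\ldots,k\}$ write $\chi_A(x)=\prod_{t\in A}x_t$ and $\phi_A=E\chi_A(X)$.

**Assumption (A).** There are fixed $m\ge1$ and $\delta>0$ such that:

(i) $X_0,X_1,\ldots,X_n$ are i.i.d. from $p$;

(ii) $\phi_A^2\ge\delta$ for some $A$ with $1\le|A|\le m$;

(iii) $\max_xp(x)\le1-\delta$;

(iv) either $2^k\le n^{3.6}$, or $\log k=o(\log n)$ and $2^k\max_xp(x)=O(1)$.

Condition (ii) says that some margin of order at most $m$ is not uniform. For a fixed table, Assumption (A) follows from the corresponding assumption in [15].

**Theorem 2.1.** *Under Assumption (A):*

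(i) *$T_n(X_0,\hat\lambda)-T_n(X_0,0)\to0$ in probability.*

(ii) *The conditional law of $T_n(X_0,\hat\lambda)$ given $X_0$ converges in probability to $N(0,1)$ if and only if $np(X_0)\to\infty$ in probability. If $np(X_0)\to\mu\in(0,\infty)$ in probability, the limit is the standardized Poisson law with mean $\mu$. If $np(X_0)\to0$ in probability, then $T_n(X_0,\hat\lambda)\to0$ in probability.*

*The same conclusions hold for a minimizer $\lambda_o$ of $E\sum_x\{\hat p_\lambda(x)-p(x)\}^2$, with (A)(iv) weakened to $\log k=o(\log n)$.*

The condition $np(X_0)\to\infty$ holds exactly when a new observation falls in an occupied cell with probability tending to one. Thus cross-validated smoothing does not enlarge the range of this normal approximation at all.

The theorem rests on a finite-sample inequality. Put

$$
\Pi=EL(X_0,X_1)=\sum_A\rho^{|A|}\phi_A^2,\qquad V=\frac{(1+\rho^2)^k}{n},\qquad
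\xi_i=\frac{L(X_0,X_i)}{\{nE[L(X_0,X_1)^2\mid X_0]\}^{1/2}}.
$$

The ratio $\Pi/V$ is a global signal-to-noise ratio, and the normalized weights satisfy $\sum_iE\xi_i^2=1$.

**Theorem 2.2.** *There are absolute constants $c,C>0$ such that, for all $n$, $k$, $p$ and $\lambda\in(0,1/2)$,*

$$
\sum_{i=1}^nE\xi_i^{3/2}\le Ck\log(1/\lambda)\,(\Pi/V)^{1/4}\exp(-ck\lambda\rho^2). \tag{2.3}
$$

When the right side is small, nearly all of the variance comes from weights that are unlikely to occur in the sample. Appendix A proves both theorems. It shows that cross-validation either makes the right side of (2.3) vanish or smooths so little that only the observations in the cell itself affect $T_n$.

## 3. Stable limits with mixed data

In a sparse table the standard deviation is therefore the wrong scale. We now find the right scale and the limit law.

Let $Z=(X,Y)$ have law $P$ on $\{-1,1\}^{\mathbb N}\times\mathbb R^q$, where $q\ge0$ is fixed. Densities, integrals and norms refer to fair coin tossing times Lebesgue measure. Let $Z_0,\ldots,Z_n$ be i.i.d. from $P$. For $i\ge1$ we observe $Y_i$ and the first $k$ coordinates of $X_i$. With $\theta=(\rho_1,\ldots,\rho_k,h)$, define

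$$
K_\theta(z,z')=(2\pi h^2)^{-q/2}e^{-|y-y'|^2/(2h^2)}\prod_{t=1}^k(1+\rho_tx_tx_t'),\qquad
\hat f_\theta(z)=\frac1n\sum_{i=1}^nK_\theta(z,Z_i),
$$

and $f_\theta=E\hat f_\theta$. When $q=0$ we omit $h$. Let $\hat\theta$ minimize

$$
CV(\theta)=\int\hat f_\theta^2-\frac2n\sum_{i=1}^n\hat f_{\theta,-i}(Z_i)
$$

over $\rho_t\in[0,1]$ and $h\in[n^{-1},1]$. Write $\partial_tf=\frac12(f|_{x_t=1}-f|_{x_t=-1})$ and $I_t=\|\partial_tf\|_2^2$.

**Assumption (B1).** (i) $P$ has a fixed, bounded, continuous density $f$ that is not constant in $x$, and $\nabla_yf\in L^2$. (ii) $k/\log_2n\to\gamma\in(1,\infty]$ and $\log k=o(\log n)$.

**Assumption (B2).** One of the following holds.

(a) The minimization is restricted to $\rho_1=\cdots=\rho_k$.

(b) The $\rho_t$ are chosen separately and $\gamma<3.6$. For some $\beta>1$, the sequence $t^\beta I_t$ has a finite positive limit. The functions $\partial_tf/\sqrt{I_t}$ with $I_t>0$ form a relatively compact subset of $L^2$.

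For finite $\gamma$ there are $n^{\gamma+o(1)}$ cells. An example for (b) is

$$
f=g(x_1,\ldots,x_m,y)\prod_{t>m}(1+t^{-\beta/2}x_t),\qquad\beta>2,
$$

where $g$ satisfies (B1)(i). Here a few variables interact freely and many others matter a little.

*The index.* For finite $\gamma$, define a profile $\varrho:[0,1]\to(0,1]$. In case (a) it is constant. In case (b), $\varrho(t)$ is the root of $at^\beta\varrho=(1-\varrho)(1+\varrho^2)$. The first equation below fixes the constant profile or the number $a>0$, and the second defines $\alpha$:

$$
\int_0^1\log\{1+\varrho(t)^2\}\,dt=\frac{\log2}{\gamma}=\int_0^1J\{\alpha\operatorname{artanh}\varrho(t)\}\,dt. \tag{3.1}
$$

Here $J(u)=u\tanh u-\log\cosh u$. For $\gamma=\infty$ set $\varrho=0$ and $\alpha=\sqrt2$.

*The scale.* For a given $\theta$ let $\psi(s)=\sum_t\log[\{(1+\rho_t)^s+(1-\rho_t)^s\}/2]$. Define $\alpha_n$, $b$ and $s_n$ by

$$
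\alpha_n\psi'(\alpha_n)-\psi(\alpha_n)=\log(nh^q),\qquad
b^{\alpha_n}=\frac{nh^qe^{\psi(\alpha_n)}}{\sqrt{2\pi\psi''(\alpha_n)}},\qquad
s_n=\frac{b}{n(2\pi h^2)^{q/2}}. \tag{3.2}
$$

Hats denote their values at $\hat\theta$. These exist with probability tending to one and can be computed from the data. Put

$$
S_n=\frac{\hat f_{\hat\theta}(Z_0)-f_{\hat\theta}(Z_0)}{\hat s_n},\qquad
Q_n=\frac{\widehat{se}^{\,2}}{\hat s_n^2},\qquad
\widehat{se}^{\,2}=\frac1{n^2}\sum_{i=1}^nK_{\hat\theta}(Z_0,Z_i)^2.
$$

*The limit law.* We call (a) with finite $\gamma$ the *lattice case*, and the others the *stable cases*. In the stable cases let $\mu$ be Lebesgue measure on $\mathbb R$. In the lattice case put $\Delta=2\operatorname{artanh}\hat\rho$, and let $\mu$ give mass $\Delta$ to each point of $k\log(1+\hat\rho)-\log\hat b+\Delta\mathbb Z$. Let $\nu$ be the image of $e^{-\alpha v}\mu(dv)\,dy$ under $(v,y)\mapsto e^{v-|y|^2/2}$. In the stable cases,

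$$
\nu(du)=(2\pi/\alpha)^{q/2}u^{-\alpha-1}du,\qquad u>0.
$$

For a Poisson process with intensity $\nu$, let $\mathcal L(\nu)$ be the law of $(S,Q)$, where $S$ is the compensated sum of the points and $Q$ is the sum of their squares. Thus

$$
\log Ee^{i(aS+a'Q)}=\int\big(e^{i(au+a'u^2)}-1-iau\big)\,\nu(du). \tag{3.3}
$$

The variable $S$ is totally skewed $\alpha$-stable in the stable cases and semistable in the lattice case.

Finally, let $f^*=f$ in case (b). In case (a) let $f^*(x,y)=Ef(x\varepsilon,y)$, where the $\varepsilon_t$ are independent signs with mean $\tanh(\alpha\operatorname{artanh}\varrho)$ and the product is coordinatewise.

**Theorem 3.1.** *Under Assumptions (B1) and (B2):*

(i) *$\sum_t\log(1+\hat\rho_t^2)/\log n\to1$ and $\hat\alpha_n\to\alpha$ in probability. For finite $\gamma$, $1<\alpha<\sqrt2$. For some $c>0$, $\Pr(\hat s_n\le n^{-c})\to1$.*

(ii) *The Lévy–Prokhorov distance between the conditional law of $(S_n,Q_n)$ given the sample and the law $\int\mathcal L(f^*(z)\nu)\,P(dz)$ tends to zero in probability.*

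(iii) *In case (b), $\hat f_{\hat\theta}(Z_0)-f(Z_0)\to0$ in probability.*

The proof is in Appendix B. Since (ii) conditions on the sample, it describes the errors that a single fitted estimator makes across the population.

In case (a) the index does not depend on $f$. For $\gamma=1.5$, $2$ and $3$ it is approximately $1.35$, $1.37$ and $1.38$. A common parameter leaves a nonvanishing bias in these tables, and one might blame the failure of normality on that. Case (b) shows that the failure persists when each variable has its own parameter and the estimator is consistent.

## 4. An application—confidence intervals in sparse tables

In practice one divides by an estimated standard error. Let $t_n=S_n/\sqrt{Q_n}$ be the resulting $t$ statistic. Let $F_\alpha$ be the distribution function of $S/\sqrt Q$ for the intensity $u^{-\alpha-1}du$. This is a self-normalized law of Logan et al. [16].

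**Corollary 4.1.** *Under Assumptions (B1) and (B2):*

(i) *Every limit distribution $F$ for $t_n$ given by Theorem 3.1 satisfies*

$$
\limsup_{t\to\infty}t^{-2}\log F(-t)\ge-\frac{\sqrt2-1}{2}.
$$

*In particular $F$ is not standard normal, for which the limit is $-1/2$.*

(ii) *In the stable cases, the conditional law of $t_n$ given the sample converges in probability to $F_\alpha$. For $\epsilon\in(0,1)$, the interval*

$$
\Big\{v:\ \epsilon/2\le F_{\hat\alpha_n}\big((\hat f_{\hat\theta}(Z_0)-v)/\widehat{se}\big)\le1-\epsilon/2\Big\}
$$

*covers $f_{\hat\theta}(Z_0)$ with conditional probability tending in probability to $1-\epsilon$.*

(iii) *In case (b), for any fixed critical value $z$, the limiting probability that $\hat f_{\hat\theta}(Z_0)\pm z\,\widehat{se}$ covers $f_{\hat\theta}(Z_0)$ tends to zero as $\gamma\downarrow1$.*

The conventional interval can therefore have arbitrarily low coverage, even for the smoothed density. The correction in (ii) needs only $\hat\theta$, $n$ and the usual standard error. Its coverage is an average over new observations, and it does not correct for smoothing bias.

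## 5. Possible extensions

We have treated binary variables and, for the continuous part, the Gaussian kernel. Theorem 2.1 concerns a common smoothing parameter. A version for arbitrary distributions with separate parameters would have to allow for variables that are smoothed out completely.

The exponent $3.6$ is used only to compare the cross-validation function with its mean. We do not know whether Theorem 2.1 holds for $\hat\lambda$ in larger tables without a density bound. It would also be useful to know whether truncating the largest weights can restore normality without increasing the risk.

## Appendix A

This appendix proves Theorems 2.1 and 2.2. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Some notation.** Let $U(\theta)$ be the average of $K_\theta(Z_i,Z_j)$ over $1\le i\ne j\le n$. Put $\Pi=EU$ and

$$
V=n^{-1}(4\pi h^2)^{-q/2}\prod_t(1+\rho_t^2).
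$$

Convolving $K_\theta$ with itself gives $K_{\theta'}$, where $\rho_t'=\rho_t^2$ and $h'=\sqrt2h$. Hence

$$
CV(\theta)=V+(1-n^{-1})U(\theta')-2U(\theta). \tag{A.1}
$$

For $q=0$ and a common $\rho$, this is $2^k$ times (2.2).

**Proof of Theorem 2.1.** Put $\ell=\max(k,\log n)$, so that $\ell=n^{o(1)}$. Define the nonrandom set

$$
\Lambda_n=\{\lambda\in(\ell^{-2/3},1/2]:\ \Pi\le\ell^{2m+1}V\}.
$$

*Step 1: with probability tending to one, $\hat\lambda\le\ell^{-2/3}$ or $\hat\lambda\in\Lambda_n$.* Suppose that the minimizer $\lambda$ exceeds $\ell^{-2/3}$. Put $\eta=\ell^{-2}$ and $G=\Pi(\rho+\eta)-\Pi(\rho)$. The expansion of $\Pi$ gives $G\ge\eta(\Pi-1)$, and (A)(ii) gives $G\ge\delta\eta^m$. Hence $\Pi\le C\ell^{2m}G$.

Raising $\rho$ by $\eta$ multiplies $V$ by at most $e$. For nonempty $A$ it lowers $(1-n^{-1})\rho^{2|A|}-2\rho^{|A|}$ by at least $2\lambda\{(\rho+\eta)^{|A|}-\rho^{|A|}\}$. By Lemma A.1 below,

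$$
0\le CV(\rho+\eta)-CV(\rho)\le C\,V-2\lambda G+Cn^{-c}\ell^{2m}G.
$$

The last term is at most $\lambda G$ for large $n$. Thus $\lambda G\le C\,V$, and $\lambda\in\Lambda_n$. The same argument applies to $\lambda_o$ without Lemma A.1, because $\lambda_o$ minimizes the expectation of (A.1).

*Step 2: $\lambda\le\ell^{-2/3}$.* Let $N_d$ count the observations at distance $d$ from $X_0$, and write $E[N_d\mid X_0]=nm_d$. Then

$$
\hat p_\lambda(X_0)=n^{-1}(1-\lambda)^k\sum_dr^dN_d,\qquad r=\frac{\lambda}{1-\lambda}\le r_*:=2\ell^{-2/3}.
$$

We have $\operatorname{Var}(N_d\mid X_0)\le nm_d$ and $E[m_d/p(X_0)]\le\binom kd\le k^d$. Therefore

$$
E\sum_{d\ge1}r_*^d\,\frac{|N_d-nm_d|+\sqrt{nm_d}}{\sqrt{np(X_0)}}\le2\sum_{d\ge1}(r_*\sqrt k)^d\to0.
$$

Also $\operatorname{Var}(N_0\mid X_0)\ge\delta np(X_0)$. So the terms with $d\ge1$ are negligible in both the numerator and the denominator of $T_n$. Since $T_n(X_0,0)=O_p(1)$, we obtain $T_n(X_0,\lambda)-T_n(X_0,0)=o_p(1)$ uniformly in this range.

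*Step 3: $\lambda\in\Lambda_n$.* We need only consider those $n$ for which $\Lambda_n$ is nonempty. Since $\Pi\ge1$, for large $n$

$$
k\rho^2\ge\log(nV)\ge\tfrac12\log n,
$$

and hence $k\ge\ell/2$. Treating $\lambda\ge1/4$ and $\lambda<1/4$ separately gives

$$
k\lambda\rho^2\ge\tfrac18\min(\log n,\ell^{1/3}).
$$

This is of larger order than $\log\ell$. By Theorem 2.2, $nE\xi_1^{3/2}$ tends to zero faster than any power of $\ell$, uniformly on $\Lambda_n$.

Cover $\Lambda_n$ by at most $\ell^2$ subintervals of $(\ell^{-2/3},1/2]$, each of length at most $\ell^{-2}$ and containing a point $\lambda_1\in\Lambda_n$. We have $|\partial_\lambda\log L|\le k/\lambda\le\ell^2$. On each interval, therefore,

$$
\xi_i(\lambda)\le C\xi_i(\lambda_1),\qquad|\partial_\lambda\xi_i(\lambda)|\le C\ell^2\xi_i(\lambda_1).
$$

The von Bahr–Esseen inequality [2] states that $E|\sum W_i|^{3/2}\le2\sum E|W_i|^{3/2}$ for independent centered $W_i$. Apply it, given $X_0$, to $\tilde T=\sum_i(\xi_i-E[\xi_i\mid X_0])$ and to $\partial_\lambda\tilde T$. Integration over the interval yields

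$$
E\sup|\tilde T|\le C\{nE\xi_1(\lambda_1)^{3/2}\}^{2/3}.
$$

Summing over the intervals gives $\sup_{\Lambda_n}|\tilde T|=o_p(1)$. Now $T_n=\tilde T\{1-nE[\xi_1\mid X_0]^2\}^{-1/2}$, and

$$
nE[\xi_1\mid X_0]^2\le\{nE[\xi_1^{3/2}\mid X_0]\}^{4/3}=o_p(1)
$$

uniformly on $\Lambda_n$, by the same covering. Hence $\sup_{\Lambda_n}|T_n(X_0,\lambda)|=o_p(1)$.

The frequency statistic also vanishes. Indeed $\Pi\ge(1+\rho)^k\sum_xp(x)^2$, so for $\lambda\in\Lambda_n$,

$$
E[np(X_0)]\le\ell^{2m+1}\Big(\frac{1+\rho^2}{1+\rho}\Big)^k\le\ell^{2m+1}e^{-k\lambda\rho}\to0.
$$

Since $E[|T_n(X_0,0)|\mid X_0]\le2\{np(X_0)/\delta\}^{1/2}$, we have $T_n(X_0,0)=o_p(1)$.

Steps 1–3 prove (i). Given $X_0$, the statistic $T_n(X_0,0)$ is a standardized binomial variable with success probability at most $1-\delta$. The normal and Poisson limit theorems for the binomial law now give (ii). $\square$

**Proof of Theorem 2.2.** Let $v(x)=EL(x,X_1)^2$ and $B_j=\{x:2^{j-1}<v(x)\le2^j\}$. Since $(2\lambda)^k\le L\le2^k$, at most $Ck\log(1/\lambda)$ of these sets are nonempty. Apply Lemma A.2 with $B=B_j$, for which $F(2)\le2^j$. This gives

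$$
nE[\xi_1^{3/2}1_{B_j}(X_0)]\le n^{1/4}2^{-3(j-1)/4}F(3/2)\le2(\Pi/V)^{1/4}e^{-ck\lambda\rho^2}.
$$

Summing over $j$ completes the proof. $\square$

**Lemma A.1.** *Suppose that either (i) $2^k\le n^{3.6}$, or (ii) the $\rho_t$ are equal, $\log k=o(\log n)$ and the density of the observations is uniformly bounded. Then for some $c>0$, with probability tending to one,*

$$
|CV(\theta)-E\,CV(\theta)|\le n^{-c}(1+\Pi+V)\quad\text{for all }\theta.
$$

**Proof.** (i) Put $K_0=K_\theta(z,z)$ and $e_n=K_0/n^2$. The maximum of $(1+\rho)/(1+\rho^2)$ is $(1+\sqrt2)/2$, and $3.6\log_2\{(1+\sqrt2)/2\}<0.98$. Hence $e_n\le Cn^{-0.02}V$. The kernel is positive semidefinite and $0\le K_\theta\le K_0$. By the Cauchy–Schwarz inequality,

$$
\sup_zEK_\theta(z,Z_1)\le\sqrt{K_0\Pi}. \tag{A.2}
$$

Take the Hoeffding decomposition of $U-\Pi$, and let $t\ge1$. By (A.2) and Bernstein's inequality, the linear part is bounded by $Ct(e_n^{1/4}\Pi^{3/4}+e_n^{1/2}\Pi^{1/2})$ with probability at least $1-2e^{-t}$.

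For a bounded, symmetric, degenerate kernel $g$, the inequality of [8,13] implies that, with probability at least $1-Ce^{-t}$,

$$
\Big|\sum_{i\ne j}g(Z_i,Z_j)\Big|\le Ct^2\Big[\|g\|_\infty+\{n\sup_zEg(z,Z_1)^2\}^{1/2}+n(Eg^2)^{1/2}\Big].
$$

By (A.2), the degenerate part of $U$ is then bounded by $Ct^2(e_n+e_n^{3/4}\Pi^{1/4}+e_n^{1/2}\Pi^{1/2})$. Altogether,

$$
|U-\Pi|\le Ct^2n^{-0.005}(\Pi+V).
$$

The same bound holds for $U(\theta')-\Pi(\theta')$, because $K_0$ and $\Pi$ are smaller at $\theta'$. All the functions involved have Lipschitz constants at most $n^C$ in $\theta$. Take $t=\log^3n$ and a union bound over a grid of $\exp(C\log^2n)$ points.

(ii) Use the coordinates $(k\rho,\log h)$. Let $g$ be $K_\theta$ or $K_{\theta'}$, differentiated at most once in each coordinate. As a function of either argument, it satisfies $\|g\|_1\le C$ and $\|g\|_2^2\le CnV$. Since the density is bounded, its U-statistic has variance at most $C(1+V)/n$.

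On a unit square, the supremum of a function is bounded by a constant times the sum of the $L^2$ norms of the function and these derivatives. Also $V$ varies by a bounded factor there. Thus $E\sup|CV-E\,CV|^2\le C(1+V)/n$ on each of $O(k\log n)$ squares. Chebyshev's inequality gives the result with $c=1/4$. $\square$

**Lemma A.2.** *In the setting of Theorem 2.2, let $B$ be any set of cells. Put $F(s)=E[1_B(X_0)L(X_0,X_1)^s]$ and $D=(1+\rho^2)^k$. Then, for an absolute constant $c>0$,*

$$
F(3/2)\le F(2)^{3/4}(\Pi/D)^{1/4}e^{-ck\lambda\rho^2}.
$$

**Proof.** Put $a_A=E[1_B(X_0)\chi_A(X_0)]$ and $\bar\rho=2\rho/(1+\rho^2)$. Then $L^2/D$ is the kernel (2.1) with parameter $\bar\rho$. It is nonnegative, so

$$
\sum_A\bar\rho^{|A|}a_A^2=D^{-1}E[1_B(X_0)1_B(X_1)L^2]\le F(2)/D. \tag{A.3}
$$

Let $r=\lambda/(1-\lambda)$, $s=1+i\tau$ and $w=r^s=re^{i\omega}$, where $\omega=\tau\log r$ modulo $2\pi$. Expanding $L^s=(1+\rho)^{ks}w^{d}$ in the functions $\chi_A$ gives

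$$
|F(s)|=\Big|\frac{1+w}{1+r}\Big|^k\,\Big|\sum_A\Big(\frac{1-w}{1+w}\Big)^{|A|}a_A\phi_A\Big|.
$$

Put $g=2r/(1+r^2)=(1-\rho^2)/(1+\rho^2)$. Then

$$
\Big|\frac{1-w}{1+w}\Big|^2=\frac{1-g\cos\omega}{1+g\cos\omega},\qquad\rho\bar\rho=1-g.
$$

The first quantity is at most the second when $(2-g)\cos\omega\ge1$. This holds for $|\omega|\le\rho$, since $2-g\ge1+\rho^2$ and $\cos\omega\ge1-\rho^2/2$. For such $\omega$, the Cauchy–Schwarz inequality and (A.3) give

$$
|F(1+i\tau)|\le H\{1-2\lambda(1-\lambda)(1-\cos\omega)\}^{k/2},\qquad H=\{F(2)\Pi/D\}^{1/2}. \tag{A.4}
$$

Taking $\tau=0$ shows that $|F|\le F(1)\le H$ on the whole line $\operatorname{Re}s=1$. On the set $\mathcal T$ of those $\tau$ for which $\rho/2\le|\omega|\le\rho$, (A.4) improves this to $He^{-k\lambda\rho^2/20}$.

The measure of $\mathcal T\cap[0,7]$ is bounded below by an absolute constant. To see this, note that $\rho=\tanh(|\log r|/2)$. If $|\log r|\le1$, then $\mathcal T\supset[0.25,0.45]$. Otherwise $\rho>0.45$, the set $\mathcal T$ has period less than $2\pi$, and it occupies a fraction $\rho/(2\pi)$ of each period.

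The function $F$ is analytic and bounded on the strip $1\le\operatorname{Re}s\le2$, and $|F|\le F(2)$ on the right edge. Hirschman's form of the three-lines theorem [12] gives

$$
\log F(3/2)\le\int_{\mathbb R}\frac{\log|F(1+i\tau)|+\log|F(2+i\tau)|}{2\cosh\pi\tau}\,d\tau
\le\tfrac12\log H+\tfrac12\log F(2)-ck\lambda\rho^2.\qquad\square
$$

## Appendix B

This appendix proves Theorem 3.1 and Corollary 4.1.

Let $\phi(A,\omega)$ be the Fourier transform of $f$, indexed by finite sets $A\subset\mathbb N$ and $\omega\in\mathbb R^q$. Integrals over frequencies include the sum over $A$ and the Plancherel constant. Set $\rho_t=0$ for $t>k$, and put

$$
\kappa=e^{-h^2|\omega|^2/2}\prod_{t\in A}\rho_t,\qquad D=\prod_t(1+\rho_t^2),\qquad
M(\theta)=V+\int(1-\kappa)^2|\phi|^2.
$$

The last integral is the squared bias $\|f_\theta-f\|_2^2$.

By (A.1), $E\,CV=M-\|f\|_2^2+O(1/n)$. Both $\Pi$ and $\min M$ are bounded. Lemma A.1 therefore shows that, for some $c_0>0$ and with probability tending to one, $\hat\theta$ belongs to the nonrandom set

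$$
\Theta_n=\{\theta:\ M(\theta)\le\min M+n^{-c_0}\}.
$$

Here $\theta$ ranges over the search set specified in (B2). Lemmas B.1–B.3 apply to every nonrandom sequence $\theta\in\Theta_n$, so their conclusions hold uniformly on $\Theta_n$.

**Proof of Theorem 3.1.** Part (i) follows from Lemmas B.1 and B.2.

For (ii), treat $b\in[n^{0.7},n]$ as a free parameter. Put

$$
w_i(z)=(2\pi h^2)^{q/2}K_\theta(z,Z_i)/b,\qquad S(z)=\sum_i\{w_i(z)-Ew_i(z)\},\qquad Q(z)=\sum_iw_i(z)^2.
$$

For a bounded Lipschitz function $g$ define

$$
\Gamma(\theta,b)=\int g\big(S(z),\sqrt{Q(z)}\big)\,P(dz).
$$

Then $\Gamma(\hat\theta,\hat b)$ is the conditional expectation of $g(S_n,\sqrt{Q_n})$ given the sample.

Since $f$ is bounded, $\int w_i\,dP\le C/b$. So replacing one observation changes $\Gamma$ by at most $C/b$. The bounded differences inequality [17] gives

$$
\Pr(|\Gamma-E\Gamma|>\epsilon)\le2\exp(-c\epsilon^2b^2/n)\le2\exp(-c\epsilon^2n^{0.4}).
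$$

Each $w_i$ is Lipschitz in $L^1(P)$, with bounded constant, in each of $\rho_t$, $\log h$ and $\log b$. Hence $\Gamma$ and $E\Gamma$ are Lipschitz in these coordinates with constant $Cn$. A union bound over a grid of $\exp(Ck\log n)$ points gives

$$
\sup_{\theta,b}|\Gamma-E\Gamma|=o_p(1).
$$

We may therefore compute the conditional law as though $(\hat\theta,\hat b)$ were nonrandom. Lemma B.3, integrated over $z$, identifies this law. The target laws form a tight family, so a countable convergence-determining class of functions $g$ proves (ii).

In case (b), Lemma B.1 gives $\|f_{\hat\theta}-f\|_2=o_p(1)$. Also $\hat s_nS_n=o_p(1)$ by (i) and (ii). Since $f$ is bounded, (iii) follows. $\square$

**Proof of Corollary 4.1.** We have $f^*(Z_0)>0$ and $Q>0$ almost surely. The limit laws of $t_n$ are thus mixtures, over $g>0$, of the laws of $S/\sqrt Q$ under $\mathcal L(g\nu)$.

(i) Put

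$$
\nu_0=\nu(u,\infty),\qquad\nu_1=\int_{v>u}v\,\nu(dv),\qquad\nu_2=\int_{v\le u}v^2\,\nu(dv).
$$

Each $u^{\alpha-j}\nu_j$ is constant or periodic in $\log u$. Their means over a period are proportional to $1/\alpha$, $1/(\alpha-1)$ and $1/(2-\alpha)$. By the Cauchy–Schwarz inequality, there is a phase of $\log u$ at which

$$
\frac{\nu_0\nu_2}{\nu_1^2}\le\frac{(\alpha-1)^2}{\alpha(2-\alpha)}\le\frac{\sqrt2-1}{2}.
$$

Let $u\to0$ along this phase. With probability $e^{-g\nu_0}$ there is no point above $u$. Given that event, Chebyshev's inequality shows that $S/(g\nu_1)\to-1$ and $Q/(g\nu_2)\to1$ in probability. Thus $S/\sqrt Q\sim-(g\nu_1^2/\nu_2)^{1/2}$, which proves the bound for fixed $g$. For a mixture, restrict $g$ to an interval $[g_0,(1+\epsilon)g_0]$ of positive probability and let $\epsilon\to0$.

(ii) In the stable cases, changing $g$ only rescales the points, so $S/\sqrt Q$ has law $F_\alpha$. Given all other points, the largest point has a density, and as it varies the ratio takes each value at most twice. Hence $F_\alpha$ is continuous. By (3.3) the law is weakly continuous in $\alpha$, so $\sup_t|F_{\hat\alpha_n}(t)-F_\alpha(t)|=o_p(1)$. It follows that $F_{\hat\alpha_n}(t_n)$ is asymptotically uniform.

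(iii) As $\gamma\downarrow1$, (3.1) gives $a\to0$, so $\varrho\to1$ uniformly. Fix $s>1$. As $u\to\infty$,

$$
\log2-J(su)=O(ue^{-2su}),\qquad\log2-\log(1+\tanh^2u)\asymp e^{-2u}.
$$

Hence $\alpha<s$ eventually, and so $\alpha\to1$. For the intensity $u^{-\alpha-1}du$, the sum of the points above one, the compensated sum of those below one, and $Q$ all remain tight as $\alpha\to1$. The remaining compensator, $1/(\alpha-1)$, diverges. Thus $S/\sqrt Q\to-\infty$ in probability. $\square$

**Lemma B.1.** *For $\theta\in\Theta_n$ we have $\log D\sim\log n$. If $q\ge1$, then $h\to0$ and $h\ge k^{-C}$. In case (a), $\rho\to\varrho$. In case (b), $M\to0$, $\rho_t\to1$ for each fixed $t$ with $I_t>0$, and $\rho_t-\varrho(t/k)\to0$ uniformly on $\epsilon k\le t\le k$ for each $\epsilon>0$.*

**Proof.** Since $V=O(1)$, we have $D\le Cn$. Suppose that $q\ge1$ and $h\le1/2$. Doubling $h$ lowers $V$ by at least $V/2$ and raises the squared bias by at most $3h^2\|\nabla_yf\|_2^2$. Hence $V\le Ch^2+2n^{-c_0}$. Consequently,

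$$
V\ge k^{-C}\quad\text{implies}\quad h\ge k^{-C'}\ \text{ and }\ \log D\sim\log n. \tag{B.1}
$$

*Case (a).* Since $\gamma>1$ and $D\le Cn$, we have $\rho\le1-c$. Choose a nonempty $A$ with $\phi(A,\cdot)\ne0$. Raising $\rho$ by $1/k$ multiplies $V$ by at most $e$ and lowers the squared bias by at least $ck^{-|A|}$. So $V\ge ck^{-|A|}$, and (B.1) applies. This gives $\rho\to\varrho$ and $k\rho^2\to\infty$.

For fixed $\epsilon\in(0,1)$, replacing $\rho$ by $(1-\epsilon)\rho$ multiplies $V$ by $o(1)$. Therefore

$$
\limsup V\le2\int\{1-(1-\epsilon)^{|A|}\}|\phi|^2.
$$

Letting $\epsilon\to0$ shows that $V\to0$. If $h$ stayed away from zero along a subsequence, halving it would lower the squared bias by a constant at a cost of $o(1)$. Hence $h\to0$.

*Case (b).* Take $\rho_t=1$ for the first $m$ variables, $\rho_t=0$ for the others, and a fixed $h$. Letting $n\to\infty$, then $m\to\infty$ and $h\to0$, shows that $\min M\to0$. So $M\to0$ on $\Theta_n$. This forces $h\to0$, and $\rho_t\to1$ whenever $I_t>0$.

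Let $\phi_t$ be the transform of $\partial_tf$. By relative compactness, both $\int\kappa|\phi_t|^2$ and $\int\kappa^2|\phi_t|^2$ equal $I_t\{1+o(1)\}$, uniformly in $t$. As a function of $\rho_t$ alone, $M$ is the quadratic

$$
\text{const}+\Big(V_t+\int\kappa^2|\phi_t|^2\Big)\rho_t^2-2\rho_t\int\kappa|\phi_t|^2.
$$

Here $V_t=V/(1+\rho_t^2)$ and the two integrals do not involve $\rho_t$. If $t\le k$ and $I_t>0$, then $I_t\ge ck^{-\beta}\gg n^{-c_0}$. Near-minimality thus gives $\rho_t=I_t/(I_t+V_t)+o(1)$, uniformly over these $t$.

The function $(1-\rho)(1+\rho^2)/\rho$ decreases strictly from $\infty$ to $0$ on $[0,1]$. Let $R$ be its inverse. By compactness, the preceding relation implies

$$
\rho_t=R(V/I_t)+o(1)
$$

uniformly. If $V/I_k\to0$ along a subsequence, then $\log D\sim k\log2$, which contradicts $D\le Cn$. So $V\ge ck^{-\beta}$, and (B.1) applies. Riemann sums now show that every limit point of $V/I_k$ is the number $a$ determined by (3.1). $\square$

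**Lemma B.2.** *For finite $\gamma$, $1<\alpha<\sqrt2$. For $\theta\in\Theta_n$ we have $\alpha_n\to\alpha$, $\psi''(s)\asymp\log n$ uniformly on $[1,2]$, and $n^{0.7}\le b\le n^{1-c}h^q$ for large $n$.*

**Proof.** The function $J$ is strictly increasing. The bounds on $\alpha$ therefore follow from

$$
J(u)<\log(1+\tanh^2u)<J(\sqrt2u),\qquad0<u<\infty. \tag{B.2}
$$

The first inequality is Jensen's inequality $EW\log W<\log EW^2$, where $W=1\pm\tanh u$ with equal probabilities.

For the second, the difference $J(\sqrt2u)-\log(1+\tanh^2u)$ vanishes at $0$ and at $\infty$. Its derivative has the sign of

$$
u\cosh u\cosh2u-\sinh u\cosh^2(\sqrt2u)=\sum_{j\text{ odd}}c_j\frac{u^j}{j!},
$$

where

$$
c_j=\tfrac j2(3^{j-1}+1)-\tfrac12-\tfrac14\{(2\sqrt2+1)^j-(2\sqrt2-1)^j\}.
$$

We have $c_1=0$, $c_3=2$, $c_5=4$ and $c_7=-442$. For $j\ge7$, increasing $j$ by two multiplies the first term by less than $12$ and the last by more than $14$. So all later coefficients are negative. The series divided by $u^6$ is thus strictly decreasing, and the derivative is first positive and then negative. This proves (B.2).

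Put $u_t=\operatorname{artanh}\rho_t$. With limiting values understood when $\rho_t=1$,

$$
s\psi'(s)-\psi(s)=\sum_tJ(su_t),\qquad\psi''(s)=\sum_tu_t^2\operatorname{sech}^2(su_t).
$$

Also $\log(nh^q)\sim\log n$. For finite $\gamma$, the claims about $\alpha_n$ and $\psi''$ now follow from Lemma B.1 and (3.1). For $\gamma=\infty$ we have $\rho\to0$ and $k\rho^2\sim\log n$. Then $\sum_tJ(su_t)\sim\frac12s^2\log n$ and $\psi''\sim\log n$, so $\alpha_n\to\sqrt2$.

Since $\psi(\alpha_n)\ge0$, (3.2) gives $b\ge n^{1/\sqrt2-o(1)}\ge n^{0.7}$. Finally $\log b\le\psi'(\alpha_n)$ and $\psi(1)=0$, so

$$
\log(nh^q/b)\ge(\alpha_n-1)\psi'(\alpha_n)-\psi(\alpha_n)=\int_1^{\alpha_n}(s-1)\psi''(s)\,ds\ge c\log n.\qquad\square
$$

The last lemma follows the exponential tilting method of [3,7,14].

**Lemma B.3.** *Fix $z$. Let $\theta\in\Theta_n$ be nonrandom, with $b$ and $\nu$ computed at $\theta$. Then the Lévy–Prokhorov distance between the law of $(S(z),Q(z))$ and $\mathcal L(f^*(z)\nu)$ tends to zero.*

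**Proof.** By passing to subsequences we may assume that $\mu$ converges, and we use $\mu$ and $\nu$ for the limits.

Let $E_*$ refer to independent signs $\varepsilon_t$ with means $\tanh(\alpha_nu_t)$. Put

$$
\zeta=\sum_t\log(1+\rho_t\varepsilon_t)-\log b,\qquad\sigma^2=\psi''(\alpha_n).
$$

Then $\zeta$ has variance $\sigma^2$ and mean $\alpha_n^{-1}\log(\sigma\sqrt{2\pi})=o(\sigma)$. We claim that, for continuous $G$ with compact support,

$$
\sigma\sqrt{2\pi}\,E_*G(\zeta)\to\int G\,d\mu,\qquad\sup_vP_*(v\le\zeta\le v+1)\le C/\sigma. \tag{B.3}
$$

In case (a) this is the local limit theorem for the binomial law. The lattice span is $2u_1$. It tends to zero when $\gamma=\infty$, in which case the lattice sums converge to integrals.

In case (b) the summands have bounded third absolute central moments and $\sigma^2\asymp k$. So $\zeta/\sigma\to N(0,1)$ in distribution. For $k/2\le t\le k$, the $u_t$ lie in a compact subset of $(0,\infty)$, and their empirical distribution has an atomless limit. Hence, for each fixed $T$ and large $n$,

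$$
|E_*e^{i\tau\zeta}|\le\exp\Big\{-c\sum_{k/2\le t\le k}\sin^2(\tau u_t)\Big\}\le e^{-c_Tk\tau^2},\qquad|\tau|\le T.
$$

Fourier inversion and dominated convergence give the first part of (B.3) for integrable $G$ with compactly supported Fourier transform. The usual approximation argument [6, Chapter 10] extends it to continuous $G$ with compact support. The second part follows by majorizing the indicator of $[0,1]$ by a function of the former kind.

The same arguments apply after conditioning on finitely many $\varepsilon_t$, whose contribution to $\zeta$ has bounded variance. Moreover, the continuous function $\varepsilon\mapsto f(x\varepsilon,y)$ is a uniform limit of functions of finitely many coordinates. By Lemma B.1, $E_*f(x\varepsilon,y)\to f^*(z)$ and $h\to0$. Hence, for each $v\in\mathbb R^q$,

$$
\sigma\sqrt{2\pi}\,E_*[G(\zeta)f(x\varepsilon,y+hv)]\to f^*(z)\int G\,d\mu. \tag{B.4}
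$$

For any $g\ge0$ with $g(0)=0$, a change of measure and (3.2) give

$$
nEg(w_1(z))=\sigma\sqrt{2\pi}\int E_*\big[e^{-\alpha_n\zeta}g(e^{\zeta-|v|^2/2})f(x\varepsilon,y+hv)\big]\,dv. \tag{B.5}
$$

Take $g=1_{(u,\infty)}$ and sum the second bound in (B.3) over unit intervals. This yields

$$
n\Pr(w_1(z)>u)\le Cu^{-\alpha_n}\int e^{-\alpha_n|v|^2/2}\,dv\le Cu^{-\alpha_n}\qquad\text{for all }u>0. \tag{B.6}
$$

By (B.4), (B.5) and the same domination in $v$,

$$
nEg(w_1(z))\to f^*(z)\int g\,d\nu
$$

for continuous $g$ with compact support in $(0,\infty)$. Since $\alpha_n\to\alpha\in(1,2)$, (B.6) extends this to all continuous $g$ with $|g(u)|\le C\min(u,u^2)$. In particular it holds for the integrand in (3.3).

Finally, $n\{Ew_1(z)\}^2\le Cn/b^2\to0$. Taking the logarithm of the characteristic function of $(S(z),Q(z))$ now gives (3.3), with $f^*(z)\nu$ in place of $\nu$. $\square$
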